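# A Square-Root Law for Neural Network Representations of Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Compiling a circuit into a ReLU network gate by gate yields a network as large as the circuit. We determine the true cost for shallow circuits, and it can be as low as the square root. Consider a circuit of size $T$ and depth $o(\log T/\log\log T)$, with NOT gates and unbounded fan-in AND, OR and XOR gates, in which $M$ nodes are inputs, outputs, or used more than once. We show that a ReLU network with $(M+\sqrt T)\,T^{o(1)}$ parameters computes it exactly. If the depth and word length of the network are limited to about $P\le\sqrt T$, then $(M+T/P)\,T^{o(1)}$ parameters suffice. Both bounds are optimal in the worst case, up to the factor $T^{o(1)}$.

Consequently, all-pairs shortest paths on $k$ vertices, with $k^{o(1)}$-bit edge lengths, have networks of size $k^{2+o(1)}$, and this exponent is optimal. A quantifier over $B$ bits costs $2^{B/2+o(B)}$ parameters. These networks use long weights. A second construction solves shortest paths with $k^{7/3+o(1)}$ parameters, all taken from $\{0,\pm\frac12,\pm1,\pm2\}$.

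## 1 Introduction

The expressive power of neural networks is increasingly measured by the algorithms they can carry out. Kratsios, Zvigelsky and Hart [KZH25] made this quantitative by asking how large a network has to be in order to compute a given function. Their answer is a compiler: each gate of a circuit is replaced by a small ReLU network, and the result is exact on digital inputs. The running time of the algorithm thereby becomes the size of the network. All-pairs shortest paths (APSP) on $k$ vertices cost $O(k^3)$ parameters, and a quantifier over $B$ bits costs $2^B$ copies of the predicate. These upper bounds leave the following open.

> **Question 1.** *Must a network pay one parameter for each step of the algorithm it represents?*

There is reason to expect so. Networks can compress lookup tables [VYS22], but a lookup touches only one entry. An exhaustive search may need all of its steps on a single input, and each step is a non-linear operation on the data. A ReLU neuron makes one binary decision. It cannot multiply two long input-dependent numbers, or combine their digits in parallel.

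The same paper separates the precision at which data are stored from the precision at which they are processed, and gives its weights one additional order of precision. Treating this surplus as a resource sharpens the question.

> **Question 2.** *What is the exchange rate between the size of a circuit and the size, depth and precision of a network computing it?*

We answer both questions for shallow circuits, a class that covers first-order logic, exhaustive search, and each round of a shortest-path computation. Up to subpolynomial factors, Theorems 1 and 2 say the following.

- **Storage is paid for in full.** Inputs, outputs and reused values cost one parameter each.
- **Work is paid for at its square root.** The remaining $T$ steps cost $T/P$ parameters at depth and word length $P$. The saving continues until $P=\sqrt T$ and stops there.

**How to Use the Main Result.** First write the algorithm as a few rounds of shallow circuits, recomputing intermediate values where possible. Then apply Theorem 1 to each round. Shortest paths perform about $k^3$ steps but store about $k^2$ values, so the network has about $k^2$ parameters.

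**Why It Works.** We cut the work into $P$ *lanes* and run all of them in the same neurons, each modulo its own integer. A ReLU can multiply such a packed number only by a constant or by a bit common to all lanes. We therefore write each lane as a short product of sparse matrices, in which the input enters through one diagonal matrix shared by all lanes. A locally decodable code makes this sharing possible even when different lanes read different inputs many times. To keep the products short, wide OR gates are replaced by linear tests. The network itself searches for tests that make no error on the given input.

**Remark (What Is Being Saved).** We count parameters, as in [KZH25]. A network of size $W$ and word length $q$ is evaluated by a Boolean circuit of size $Wq(\log 2q)^{O(1)}$. Our results thus give no faster conventional algorithms. By the same observation, long words are unavoidable for any polynomial saving over the best circuits.

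### 1.1 Related Literature

**Neural Networks and Circuits.** Gate-by-gate compilation was extended to real-valued circuits in [KBKCS26]. Exact networks on all real inputs, a stronger requirement than ours, are studied in [HS24]. For APSP, cubic size is optimal among $(\min,+)$ circuits [Juk23]. Truly subcubic algorithms were found recently [AV26, SY26], with exponents above $2.99$.

**Bit Extraction.** Storing many bits in one weight goes back to [BMM98] and underlies the fast approximation rates of [Yar18]. The closest result is due to Vardi, Yehudai and Shamir [VYS22]. They memorize $N$ separated points with $\tilde O(\sqrt N)$ parameters and give the corresponding trade-offs with depth and precision. Theorem 1 extends that law from tables to computations.

**Packed Computation.** Arithmetic on long numbers at unit cost is known to be powerful; see [CVX22]. The difficulty here is the absence of general multiplication. The exponents $B/2$ and $2$ also occur in Merlin–Arthur protocols [Wil16, ACJRW22], where a prover supplies information. Our networks have no prover.

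**Sources of the Tools.** Chinese remaindering is combined with permutation networks in homomorphic encryption [GHS12]. Lemma 2 is a Reed–Muller batch code, as in [IKOS04]. We use standard formula decompositions [Bre74, Val79] and modulus-amplifying polynomials [Tod91, BT94]. Random linear tests for OR come from [Raz87, Smo87], and we remove the randomness by a form of the method of conditional expectations. Theorem 3 uses progression-free sets to isolate terms, as in [CW90]. Its reduction to set intersections follows [VX20, CX24], with a greedy choice of modulus as in [FKP24].

## 2 Preliminaries

### 2.1 Networks and Digital Computing

A *ReLU network* is a directed acyclic graph. Each hidden node computes $\mathrm{ReLU}(\beta+\sum_u w_uz_u)$ from the values $z_u$ of its parents, where $\mathrm{ReLU}(t)=\max\{t,0\}$. Each output node computes an affine function of its parents. The *size* is the number of weights and biases, and the *depth* is the length of a longest path.

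A network has *word length* $q$ on a set of integer inputs if:

- its parameters are integers of absolute value below $2^q$;
- on each such input, $|\beta|+\sum_u|w_uz_u|<2^q$ at every node.

It then runs without rounding or overflow in the number system of [KZH25],
$$\mathbb R_q=\Big\{\pm\sum_{j=-q}^{q}\beta_j2^j:\ \beta_j\in\{0,1\}\Big\},\qquad q\ge1.$$

### 2.2 Circuits

A *circuit* has Boolean inputs, constants, NOT gates, and AND, OR, XOR and counting gates of unbounded fan-in. A *counting gate* returns a prescribed binary digit of the number of ones among its arguments. The *size* $T$ is the number of nodes and wires, and $d$ denotes the depth.

**Definition (Storage).** A node is *stored* if it is an input, an output or a counting gate, or if its fan-out is at least two. The *storage* $M$ is the number of stored nodes.

For example, $m$ formulas over AND, OR, XOR and NOT in the same $n$ variables have storage $n+m$, however large they are. A family of circuits is *shallow* if $d=o(\log T/\log\log T)$.

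### 2.3 Notation

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. A *binary circuit* is a circuit of NOT gates and fan-in two AND gates.

## 3 Main Results

**Theorem 1 (Square-Root Law).** *There is an absolute constant $c$ with the following property. Let $\mathcal A$ be a circuit of size $T\ge16$, depth $d$ and storage $M$, and put*
$$\Gamma=2^{\,c\,(d+\sqrt{\log T})\log\log T}.$$
*For every integer $1\le P\le\sqrt T$, some ReLU network agrees with $\mathcal A$ on every Boolean input and has*
$$\text{size}\le\Gamma\Big(M+\frac TP\Big),\qquad\text{depth}\le\Gamma P,\qquad\text{word length}\le\Gamma P.$$
*In particular, shallow circuits have networks of size $(M+\sqrt T)\,T^{o(1)}$.*

A counting argument shows that no term can be improved in general.

**Theorem 2 (Optimality).** *There is an $\varepsilon>0$ such that, for all large $T$ and all $4\log T\le M\le T$, some circuit of depth at most $3$, size at most $T$ and storage at most $M$ has the following property. Every ReLU network of size $W$ and depth $L$ that computes it, with arbitrary real parameters, satisfies*
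$$W\ge\lfloor M/4\rfloor\qquad\text{and}\qquad WL\ge\varepsilon T/\log^3T.$$
*If the parameters lie in $\mathbb R_q$, then also $Wq\ge\varepsilon T/\log^3T$.*

Since $L\le W$, Theorem 2 forces $W\ge(M+\sqrt T)\,T^{-o(1)}$. Limiting either the depth or the precision to $P$ forces $W\ge(M+T/P)\,T^{-o(1)}$.

| Task | Gate by gate | This paper | Reference |
|---|---|---|---|
| Shallow circuit | $O(T)$ | $(M+\sqrt T)\,T^{o(1)}$ | Thm. 1 |
| Quantifier over $B$ bits | $2^BB^{O(1)}$ | $2^{B/2+o(B)}$ | Cor. 1 |
| Prenex graph sentence, $v\ge4$ variables | $O(k^v)$ | $k^{v/2+o(1)}$ | Cor. 2 |
| APSP | $O(k^3)$ | $k^{2+o(1)}$ | Cor. 3 |
| APSP, bounded parameters | $O(k^3)$ | $k^{7/3+o(1)}$ | Thm. 3 |

*Table 1: Network sizes on digital inputs.*

## 4 Applications

The results in this section are proved in Appendix C.

### 4.1 Logical Reasoning

**Corollary 1 (Quantifiers at Half the Exponent).** *Let $\phi(x,y)$ be a Boolean formula of size $B^{O(1)}$, where $y\in\{0,1\}^B$ and $x$ denotes its other variables. Let $Q_1,\dots,Q_B\in\{\forall,\exists\}$ have $o(B/\log B)$ alternations. Then the functions*
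$$x\mapsto Q_1y_1\cdots Q_By_B\ \phi(x,y)\qquad\text{and}\qquad x\mapsto\#\{y:\phi(x,y)=1\}$$
*are computed by ReLU networks of size $2^{B/2+o(B)}$.*

The input $x$ may describe the clauses of a CNF. One network of this size therefore decides satisfiability for all instances with $B$ variables and a given polynomial number of clauses.

**Corollary 2 (First-Order Logic).** *Fix a prenex first-order formula with $v$ variables, $f$ of them free, over relations of arity at most $a$. A ReLU network of size $k^{\max\{a,\,f,\,v/2\}+o(1)}$ maps the relation tables of any structure on $[k]$ to the table of the relation that the formula defines.*

### 4.2 Dynamic Programming

An APSP instance assigns lengths in $\{0,\dots,2^b-1\}$ to the edges of the complete directed graph on $[k]$. The network receives the lengths and returns the distance matrix. Non-negative fixed-point lengths are covered by rescaling.

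**Corollary 3 (The Neural Exponent of APSP Is Two).** *Let $b=k^{o(1)}$. For every integer $1\le P\le k$, APSP is computed by a ReLU network of size $k^{3+o(1)}/P$, with depth and word length $Pk^{o(1)}$. In particular, the minimum size of a network for APSP is $k^{2+o(1)}$.*

For this problem, much of the saving survives when the parameters are restricted to $\mathbb R_1$.

**Theorem 3 (APSP with Bounded Parameters).** *Let $b=k^{o(1)}$. APSP is computed by a ReLU network of size $k^{7/3+o(1)}$ whose parameters all lie in $\{0,\pm\frac12,\pm1,\pm2\}$.*

This network is evaluated in exact arithmetic, and its activations are still long.

## 5 Conclusion

For shallow computations, the size of a ReLU network is governed by the number of stored values and the square root of the work. Depth and precision each set the exchange rate until that limit is reached. For shortest paths, the network need barely be larger than its input.

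**Future Work.** Three questions remain open. Does the square-root law hold for formulas of arbitrary depth? Can the exponent $7/3$ in Theorem 3 be lowered to $2$? Do near-quadratic APSP networks exist that are exact on all real inputs?

# Appendix

## A Proof of Theorem 1

### A.1 Elementary Networks

**Lemma 1.**

1. *A binary circuit is computed by a ReLU network of constant word length with the same size and depth, up to constant factors.*
2. *If $y\in\{0,1\}$ and $0\le v\le\Theta$, then $yv=\mathrm{ReLU}(v+\Theta y-\Theta)$.*
3. *Let $z=V+\eta$, where $V\in\{0,\dots,2^q-1\}$ and $0\le\eta\le\frac12$. A network of size $O(q)$, with integer parameters of $O(q)$ bits, computes $\eta$ and the binary digits of $V$ from $z$.*
4. *Fix integers $\mu_1,\dots,\mu_P\ge2$ with product below $2^q$. A binary circuit of size $q(\log 2q)^{O(1)}$ maps a $q$-bit integer to its residues modulo all the $\mu_i$.*

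*Proof.* For (1), use $\neg a=\mathrm{ReLU}(1-a)$ and $a\wedge a'=\mathrm{ReLU}(a+a'-1)$. Part (2) is immediate.

For (3), let $j$ run from $q-1$ down to $0$. The $j$-th digit is
$$\beta_j=\mathrm{ReLU}(2z-2^{j+1}+1)-\mathrm{ReLU}(2z-2^{j+1}),$$
after which we replace $z$ by $z-2^j\beta_j$.

Part (4) is the remainder tree of [BM74]. If $V<2^s$ and $\mu<2^s$ is fixed, then $\lfloor V\lfloor2^s/\mu\rfloor/2^s\rfloor$ is within one of $\lfloor V/\mu\rfloor$. So $V\bmod\mu$ costs two multiplications (D2) and $O(s)$ further gates. Reduce modulo the product of all the moduli, then modulo the products of the two halves of the list, and so on. Each of the $O(\log 2q)$ levels handles numbers of total length $O(q)$. ∎

### A.2 Spreading and Routing

The first lemma spreads any sequence of reads evenly over a single encoding of the input.

**Lemma 2 (Spreading).** *Let $N\ge\max\{n,16\}$. There are an integer $\lambda=2^{O(\sqrt{\log N}\log\log N)}$ and a map $E$ from $\{0,1\}^n$ to bit strings of a fixed length at most $\lambda N$ such that:*

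1. *$E$ has a binary circuit of size at most $\lambda N$ and depth at most $\lambda$.*
2. *For every sequence $(a_i)$ of at most $N$ indices in $[n]$, there are lists $J_i$ of at most $\lambda$ positions each with $x_{a_i}=\bigoplus_{z\in J_i}E(x)_z$ for all $x$. No position occurs more than $\lambda$ times in all the lists together.*

*Proof.* Put $r=\lceil\sqrt{\log N}\rceil$ and $h=\lceil N^{1/r}\rceil$. Let $\mathbb F$ be the field whose order $Q$ is the power of two in $(rh,2rh]$. Then $N\le Q^r\le(4r)^rN$.

Choose $H\subset\mathbb F$ of size $h$, and identify $[n]$ with a subset of $H^r$. Let $\psi_x$ be the polynomial of degree below $h$ in each of $r$ variables that equals $x_a$ at each $a\in[n]$ and vanishes on the rest of $H^r$. Fix an additive map $\chi:\mathbb F\to\mathbb F_2$ with $\chi(1)=1$, and set
$$E(x)=\big(\chi(\psi_x(z))\big)_{z\in\mathbb F^r}.$$
To compute $E$, extend from $H$ to $\mathbb F$ one coordinate at a time. There are $r$ rounds. Each forms at most $Q^r$ fixed linear combinations of $h$ field elements. This proves (1).

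The total degree of $\psi_x$ is below $Q-1$, and $\sum_{\omega\in\mathbb F}\omega^j=0$ for $0\le j<Q-1$. Hence, for every direction $v\in\mathbb F^r$,
$$x_a=\bigoplus_{\omega\in\mathbb F\setminus\{0\}}E(x)_{a+\omega v}.$$
Choose independent uniform directions $v_i$, and let $J_i=(a_i+\omega v_i)_{\omega\ne0}$. For fixed $\omega\neq0$ and $z$, the probability that $a_i+\omega v_i=z$ for at least $t$ indices $i$ is at most $\binom NtQ^{-rt}\le1/t!$. Some $t=O(\log N)$ satisfies $t!>Q^{r+1}$. By the union bound, some choice of directions uses every position fewer than $Qt$ times. ∎

For a map $\alpha:[K]\to[K]$, let $G_\alpha$ be the matrix with $(G_\alpha v)_e=v_{\alpha(e)}$.

**Lemma 3 (Routing).** *Let $K\ge2$ be a power of two. There are $\ell=O(\log K)$ sets $\Omega_1,\dots,\Omega_\ell\subset[K]^2$, each of size at most $2K$, such that every $G_\alpha$ is a product $A_\ell\cdots A_1$ of $0/1$ matrices with $A_j$ supported in $\Omega_j$.*

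*Proof.* For permutations this is (D1). In general, order the indices $e$ by $\alpha(e)$, so that the non-empty fibres of $\alpha$ become intervals. First apply a permutation that moves each required $v_a$ to the left end of its interval.

Next perform rounds $j=0,\dots,\log K-1$. In round $j$, each position whose offset within its interval lies in $[2^j,2^{j+1})$ copies the entry $2^j$ places to its left. All other positions keep their entries. The matrix of this round is supported on two fixed diagonals. After the last round every interval is filled with its value, and a final permutation restores the original order. ∎

### A.3 Arithmetic Formulas

Fix $\kappa\ge1$. An *arithmetic formula* is a binary tree of additions and multiplications modulo $2^\kappa$, whose leaves are constants or variables ranging over $\{0,1\}$. Its *size* is its number of leaves. Its *degree* is defined recursively: every leaf, including a constant, has degree $1$, a sum takes the larger degree, and a product adds the degrees.

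The polynomial
$$\tau(z)=1-(1-z^\kappa)^\kappa$$
equals $0$ modulo $2^\kappa$ for even $z$ and $1$ for odd $z$. As a formula it has $\kappa^2$ occurrences of $z$ and $2\kappa+2$ constants. Applying $\tau$ multiplies size by at most $5\kappa^2$ and degree by at most $3\kappa^2$.

**Proposition 1 (Packed Evaluation).** *Let $F_1,\dots,F_m$ be arithmetic formulas in $n$ variables, of degree at most $D$ and total size at most $S$. Suppose $S\ge16$ and $1\le n,m,P\le S$. For some*
$$\Lambda=(D\kappa)^{O(1)}\,2^{O(\sqrt{\log S}\log\log S)},$$
*a ReLU network of size at most $\Lambda(n+m+P+S/P)$, with depth and word length at most $\Lambda P$, computes the binary digits of $F_1(x),\dots,F_m(x)$ for every $x\in\{0,1\}^n$.*

*Proof.* Put $w=\lceil S/P\rceil$.

**Step 1 – Cutting into lanes.** Visit the nodes from the leaves upwards. The *piece* of a node is its subtree, with the subtrees at marked proper descendants replaced by leaves called *holes*. Mark the node if it is a root, if its piece has at least $w$ original leaves, or if its piece has two holes.

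Each child contributes fewer than $w$ original leaves and at most one hole. So every piece has at most two holes and size at most $4w$. At most $m+P$ nodes are marked for the first two reasons, and these include all marked nodes whose pieces have no hole. In a binary forest, nodes with two children are fewer than childless nodes. Hence at most $2(m+P)$ nodes are marked, and at most $2(1+P)$ in any one tree. From now on we consider only their pieces.

A piece is affine in each of its holes. Its value can therefore be interpolated from the at most four formulas obtained by filling the holes with $0$ and $1$. Given the values of these filled formulas, a binary circuit of size $O((m+P)\kappa^2)$ and depth $O(P\kappa^2)$ recovers all the $F_j(x)$.

There are at most $8(m+P)$ filled formulas. They have degree at most $D$ and total size at most $20S$. Sort them by decreasing size and deal them cyclically into $P$ *lanes*. Each lane receives total size at most $4w+20S/P\le24w$. The largest number of formulas in a lane is $m'=O(1+m/P)$.

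**Step 2 – One table for all lanes.** Apply Lemma 2 with $N=n+24w$. In each lane, take the lists for the sequence of its variable leaves, and replace the leaf $x_{a_i}$ by
$$\tau\Big(\sum_{z\in J_i}E(x)_z\Big).$$
No value changes. The degrees are now at most $D'=3\kappa^2D$. Each lane has total size at most $5\kappa^2\lambda N$ and reads each position of $E(x)$ at most $\kappa^2\lambda$ times.

Let $K$ be the least power of two that is at least $11\kappa^2\lambda^2N$. Let $y\in\{0,1\}^K$ consist of $\kappa^2\lambda$ copies of $E(x)$, followed by ones. The vector $y$ is the same for all lanes.

**Step 3 – Lanes as matrix products.** Turn each formula into a directed graph with a source and a sink. A leaf becomes an edge labelled by that leaf, a sum becomes a parallel composition, and a product becomes a series composition. The formula equals the sum, over source–sink paths, of the products of their labels. Every such path has length at most $D'$. After adding a loop labelled $1$ at the sink, we may sum over walks of length exactly $D'$ instead.

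The disjoint union of the graphs in one lane has at most $10\kappa^2\lambda N$ edges, and at most that many vertices. By the choice of $y$, we can give its edges distinct indices $e\in[K]$ so that edge $e$ has label $c_ey_e$, with a constant $c_e\in\{0,\dots,2^\kappa-1\}$. Unused indices get $c_e=0$ and arbitrary endpoints. Number the vertices within $[K]$, sinks first, and let $u$ be the indicator vector of the sources. The values of the formulas in the lane are, modulo $2^\kappa$, the first coordinates of
$$\big(G_{\rm head}^{\top}\,\mathrm{diag}(c)\,\mathrm{diag}(y)\,G_{\rm tail}\big)^{D'}u.\tag{1}$$
Over the integers, every coordinate of (1) lies in $[0,(K2^\kappa)^{D'}]$.

By Lemma 3, the vector (1) for lane $i$ equals $Z^{(i)}_J\cdots Z^{(i)}_1u^{(i)}$ with $J=O(D'\log K)$. For each $j$, one of two cases holds:

- $Z_j^{(i)}=\mathrm{diag}(y)$ for every lane $i$;
- the $Z_j^{(i)}$ are constant matrices, supported in a common set of at most $2K$ positions.

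**Step 4 – Running all lanes at once.** Let $\mu_i$ be the least power of the $i$-th prime that exceeds $(K2^\kappa)^{D'}$, and put $\mu=\mu_1\cdots\mu_P$. By the Chinese remainder theorem, there are a vector $\hat u$ and, in the second case above, matrices $\hat Z_j$, with entries in $\{0,\dots,\mu-1\}$, such that
$$\hat u\equiv u^{(i)},\qquad\hat Z_j\equiv Z_j^{(i)}\pmod{\mu_i}\qquad\text{for all }i.$$
Each such $\hat Z_j$ has at most $2K$ non-zero entries. In the first case put $\hat Z_j=\mathrm{diag}(y)$. Reducing
$$\hat v=\hat Z_J\cdots\hat Z_1\hat u$$
modulo $\mu_i$ gives exactly the integer vector (1) of lane $i$.

Put $q=\lceil(J+1)\log(K\mu)\rceil$, so that $q\le P(D\kappa\log S)^{O(1)}$. All the vectors $\hat Z_j\cdots\hat Z_1\hat u$ have non-negative integer entries below $2^q$. Thus each constant factor is one ReLU layer of size $O(K)$. So is each factor $\mathrm{diag}(y)$, by Lemma 1(2) with $\Theta=2^q$. Finally, apply Lemma 1(3) and (4) to the first $m'$ coordinates of $\hat v$, and keep the lowest $\kappa$ bits of each residue. This yields the values of all the filled formulas.

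**Step 5 – The count.** Computing $y$ and $\hat v$ takes size $O(JK)$, which is $n+S/P$ times a factor of the form $\Lambda$. Decoding takes size $m'q(\log 2q)^{O(1)}$, and the assembly in Step 1 takes size $O((m+P)\kappa^2)$. Both are at most $m+P$ times such a factor. The $m'$ coordinates are decoded in parallel, so the depth is $O(\lambda+J+q(\log2q)^{O(1)}+P\kappa^2)$. The word length is $O(q)$. ∎

### A.4 Logical Gates

*Proof of Theorem 1.* If $d>\log T/\log\log T$, then $\Gamma\ge T^c$. It then suffices to expand the gates into binary circuits and apply Lemma 1(1). So assume $d\le\log T/\log\log T$. Write $X\lesssim Y$ for
$$X\le2^{O((d+\sqrt{\log T})\log\log T)}\,Y.$$
Under our assumption, $X\lesssim T$ implies $X\le T^{O(1)}$.

**Step 1 – Reduction to forests.** Discard gates that feed no output. Each stored gate is the root of a tree whose other inner nodes are unstored gates, and whose leaves are constants or stored nodes of smaller depth. These trees share no inner nodes. We evaluate the stored gates in order of depth, in $d$ rounds. Each round evaluates a forest with $O(T)$ nodes, height at most $d$, at most $M$ variables and at most $M$ roots. Counting gates occur only at roots.

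Remove AND gates by De Morgan's law, and write $\neg a$ as $a\oplus1$. Split each OR gate into two layers and pad with zeros, so that every OR gate $g$ has fan-in $2^{e(g)}\le2^{e^*}=O(\sqrt T)$. The forest still has $O(T)$ nodes and height $O(d)$. Fix $2\le\kappa=O(\log T)$ such that $2^\kappa$ exceeds its number of nodes.

**Step 2 – Formulas for the gates.** The network will compute *auxiliary bits* as it runs. An arithmetic formula in the variables and the auxiliary bits *represents* a quantity in $\{0,\dots,2^\kappa-1\}$ if their values agree on every input. Let $t_g$ be the number of leaves in the subtree at $g$, and put $\gamma=14\kappa^3$. By induction on $j$, we represent each non-counting node $g$ of height $j$ by a formula $F_g$ with
$$\deg F_g\le\gamma^j,\qquad\operatorname{size}F_g\le\gamma^jt_g.\tag{2}$$
Leaves represent themselves. For an XOR gate, apply $\tau$ to the sum of the formulas of its children.

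We treat all OR gates of height $j$ together. Let $\mathbb K$ be the field with $2^\kappa$ elements, written as bit strings in a fixed basis over $\mathbb F_2$. Index the children of such a gate $g$ by $a\in\{0,1\}^{e(g)}$. Write $g_a$ for the value of child $a$, and $F_{g,a}$ for its formula. Given $\rho_1,\dots,\rho_{e^*}\in\mathbb K$, put $\rho^a=\prod_{s:\,a_s=1}\rho_s$. For $0\le i\le e(g)$ and $\sigma\in\{0,1\}^{e(g)-i}$, define
$$z_{g,\sigma}=\sum_{a\in\{0,1\}^i}g_{a\sigma}\,\rho^a\in\mathbb K .$$
For $i\ge1$ we have $z_{g,\sigma}=z_{g,0\sigma}+\rho_i\,z_{g,1\sigma}$.

If $z_{g,1\sigma}\ne0$, say that the pair $(g,\sigma)$ *forbids* the value $z_{g,0\sigma}/z_{g,1\sigma}$ for $\rho_i$. This value depends only on the input and on $\rho_1,\dots,\rho_{i-1}$. Suppose that no $\rho_i$ takes a forbidden value. Then $z_{g,\sigma}\ne0$ exactly when at least one of $z_{g,0\sigma},z_{g,1\sigma}$ is non-zero. By induction on $i$, we have $z_{g,\emptyset}\neq0$ exactly when $g$ is true.

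Step 3 shows how the network finds such $\rho_i$. After finding $\rho_i$, it computes the bits of $\rho^a$ for all $a\in\{0,1\}^i$ as auxiliary bits. The $s$-th bit of $z_{g,\sigma}$ is then represented by
$$F^s_{g,\sigma}=\tau\Big(\sum_{a\in\{0,1\}^i}F_{g,a\sigma}\cdot\mathrm{bit}_s(\rho^a)\Big).\tag{3}$$
This formula has degree at most $6\kappa^2\gamma^{j-1}$. Its size is at most $10\kappa^2\gamma^{j-1}$ times the number of leaves under the children involved. Hence
$$F_g=1-\prod_{s=1}^{\kappa}\big(1-F^s_{g,\emptyset}\big)$$
represents $g$ and satisfies (2).

**Step 3 – Finding the tests.** Suppose $\rho_1,\dots,\rho_{i-1}$ have been found. For a bit string $\pi$, let $\nu(\pi)$ be the number of pairs $(g,\sigma)$ that forbid, for $\rho_i$, a value beginning with $\pi$. We build $\rho_i$ bit by bit, maintaining
$$\nu(\pi)<2^{\kappa-|\pi|}.$$
This holds for the empty string by the choice of $\kappa$. Append $0$ if $\nu(\pi0)<2^{\kappa-|\pi|-1}$, and append $1$ otherwise. Since $\nu(\pi)=\nu(\pi0)+\nu(\pi1)$, the inequality persists. At length $\kappa$ it gives $\nu(\pi)=0$, and we take $\rho_i=\pi$.

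It remains to compute $\nu(\pi0)$, with the bits of $\pi$ available as auxiliary bits. For $z\neq0$ we have $z^{-1}=\prod_{s=1}^{\kappa-1}z^{2^s}$. Each map $z\mapsto z^{2^s}$ is $\mathbb F_2$-linear, and multiplication is bilinear. So a binary circuit of depth $O(\log^2\kappa)$ decides, from $z_{g,0\sigma}$, $z_{g,1\sigma}$ and $\pi$, whether $(g,\sigma)$ is counted.

Unfold that circuit into a tree, replace $a\wedge a'$ by $aa'$ and $\neg a$ by $1-a$, and substitute the formulas (3) for level $i-1$. Then sum over all pairs $(g,\sigma)$. Distinct pairs involve disjoint subtrees of the forest. Thus $\nu(\pi0)$ is represented by one formula with
$$\text{degree}\le2^{O(\log^2\kappa)}\gamma^{j-1}\lesssim1,\qquad\text{size}\le2^{O(\log^2\kappa)}\gamma^{j-1}T\lesssim T.$$
Proposition 1 evaluates it.

**Step 4 – The count.** When all heights have been treated, one more application of Proposition 1 evaluates the roots. For a counting gate, we evaluate the sum of the formulas of its children and read off the required digit.

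Over all $d$ rounds there are $(d\log T)^{O(1)}$ applications of Proposition 1. Each has
$$D\lesssim1,\qquad S\lesssim T,\qquad n\lesssim M+\sqrt T,\qquad m\le M,$$
where we enlarge $S$ if necessary to meet the hypotheses. Hence $\Lambda\lesssim1$. The tables of the $\rho^a$ and the comparisons in Step 3 are binary circuits of total size $\lesssim\sqrt T$ and total depth $\lesssim1$. Since $P\le\sqrt T\le T/P$, the whole network has size $\lesssim M+T/P$. Its depth and word length are $\lesssim P$. ∎

## B Proof of Theorem 2

Put $n=\lfloor\log(T/\log T)\rfloor-5$, so that $T/(64\log T)\le2^n\le T/(32\log T)$. Write a function $f:\{0,1\}^n\to\{0,1\}$ in disjunctive normal form, with a separate NOT gate for each negated occurrence. For large $T$, this circuit has size at most $T/4$, depth at most $3$ and storage $n+1$. Add $\lfloor M/4\rfloor$ further inputs and output their negations. The size is now at most $T$ and the storage at most $M$. Every network for this circuit has $W\ge\lfloor M/4\rfloor$, because of its outputs.

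Setting the added inputs to zero and deleting the added outputs leaves a network for $f$. Put $X=\varepsilon T/\log^3T$. There are $2^{O(X\log T)}$ architectures of size at most $X$ on $n$ inputs.

- By (D3), an architecture with $WL\le X$ computes at most $2^{O(X\log^2T)}$ Boolean functions as its real parameters vary.
- An architecture with parameters in $\mathbb R_q$ and $Wq\le X$ computes at most $2^{(2q+2)W}\le2^{4X}$ functions. As the sets $\mathbb R_q$ are nested, only the largest such $q$ matters.

The total is $2^{O(\varepsilon T/\log T)}$, which is less than $2^{2^n}$ for small $\varepsilon$. Choose an $f$ that has not been counted. ∎

## C Proof of Applications and Corollaries

*Proof of Corollary 1.* By (D4), we may assume that $\phi$ has depth $O(\log B)$. Take one copy of $\phi(x,y)$ for each $y$, with $y$ supplied by constants. Combine the copies by one layer of AND or OR gates for each block of equal quantifiers. The circuit is shallow, with $T=2^{B+O(\log B)}$ and $M=B^{O(1)}$. Apply Theorem 1 with $P=\lfloor\sqrt T\rfloor$. For the count, use $B+1$ counting gates, each with its own copies, and combine their digits in the output node. ∎

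*Proof of Corollary 2.* For each assignment to the free variables, expand the quantifiers into gates of fan-in $k$. The atoms become input bits or constants. The depth is constant, $T=O(k^v+k^a)$ and $M=O(k^a+k^f)$. Apply Theorem 1. ∎

*Proof of Corollary 3.* Extract the digits of the lengths by Lemma 1(3), and let $A$ be the length matrix with zero diagonal. The distance matrix is obtained by replacing $A$, $\lceil\log k\rceil$ times, with its min-plus square
$$C_{ij}=\min_\ell\,(A_{i\ell}+A_{\ell j}).$$
Entries never increase, so they stay below $2^b$.

Compute $C$ one digit at a time, starting from the most significant. Let $\tilde C_{ij}$ be $C_{ij}$ with digits $0,\dots,s$ set to zero. Then digit $s$ of $C_{ij}$ is
$$\bigwedge_{\ell\in[k]}\big[A_{i\ell}+A_{\ell j}\ge\tilde C_{ij}+2^s\big].$$
By carry look-ahead, the bracket has a formula of constant depth and size $b^{O(1)}$. Each of the $b\lceil\log k\rceil$ rounds is therefore a constant-depth circuit with $T=k^{3+o(1)}$ and $M=O(k^2b)$. Apply Theorem 1 to each round. Taking $P=k$ gives size $k^{2+o(1)}$. Conversely, the distances depend on all $k(k-1)$ inputs, so every network has at least that many weights. ∎

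For Theorem 3, call a parameter *short* if it has a binary expansion with $k^{o(1)}$ digits. All inputs and hidden nodes take non-negative values. A short weight can therefore be replaced by $k^{o(1)}$ doubling and halving neurons, and a short bias by a short weight on a constant neuron. It suffices to build a network with short parameters.

**Lemma 4 (Batched Intersections).** *Let $N\le k^3$. Suppose the input contains two lists $\mathcal X,\mathcal Y$ of at most $N$ pairs (name, element), and $N$ queries $(a_e,a'_e)$, each a pair of names. Names and elements are strings of $k^{o(1)}$ bits. A network of size $Nk^{o(1)}$ with short parameters computes, for each $e$, the number of ways to choose an entry of $\mathcal X$ named $a_e$ and an entry of $\mathcal Y$ named $a'_e$ that have the same element.*

*Proof.* We first construct a *sum by key*. There are $O(N)$ senders and receivers, each with a key of $k^{o(1)}$ bits. Senders hold real numbers in $[0,N^{O(1)}]$, and each receiver must obtain the sum over the senders with its key.

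Give the receivers the value $0$. Sort all records by key using (D5), placing senders first in ties. Lemma 1(2) moves the real values along with the keys. In rounds $j=0,1,\dots$, each record adds the current value of the record $2^j$ places to its left, provided their keys agree. After $O(\log N)$ rounds each receiver holds its sum. Sort back by original position. The total size is $Nk^{o(1)}$.

Let $H_{fe}$ be the count in the statement for the names $(a_e,a'_f)$. We want the diagonal of $H$. The map $u\mapsto Hu$ is a composition of three sums by key: from queries to $\mathcal X$ by name, from $\mathcal X$ to $\mathcal Y$ by element, and from $\mathcal Y$ to queries by name. The entries of $H$ sum to at most $N^4$.

Take $s_1,\dots,s_N\le Nk^{o(1)}$ from (D6). Let $1/\theta$ be the least power of two that is at least $2N^4$. One chain of $Nk^{o(1)}$ multiplications by $\theta$ produces all the numbers $u_e=\theta^{s_e}$. A second chain, following Horner's rule, produces
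$$\sum_f\theta^{s_f}(Hu)_f=\sum_{j\ge0}V_j\theta^j,\qquad V_j=\sum_{s_e+s_f=j}H_{fe}.$$
Since $\theta\sum_jV_j\le\frac12$, Lemma 1(3) splits off $V_0$. Multiplying the remainder by $1/\theta$ and repeating gives all the $V_j$, in size $Nk^{o(1)}$. By (D6), $V_{2s_e}=H_{ee}$. ∎

*Proof of Theorem 3.* As in Corollary 3, it suffices to compute a min-plus square.

**Step 1 – Reduction to equality tests.** Let $C^{(s)}$ be the min-plus square of $\lfloor A/2^s\rfloor$. Then $C^{(b)}=0$, and the entries of $C^{(s)}-2C^{(s+1)}$ lie in $\{0,1,2\}$. Each entry of $C^{(s)}$ is thus the smallest of three candidates that is attained. So it suffices to solve $3b$ instances of the following task: given $A$ and a candidate matrix $C$, decide for every $(i,j)$ whether
$$\Delta_{ij\ell}=A_{i\ell}+A_{\ell j}-C_{ij}$$
vanishes for some $\ell$. For a modulus $p$, call $(i,j,\ell)$ a *match* if $p\mid\Delta_{ij\ell}$, and a *false match* if in addition $\Delta_{ij\ell}\ne0$.

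**Step 2 – Counting matches.** Choose an integer $R=k^{o(1)}$ with $\log(b\log k)=o(\log R)$. Put
$$t=\lceil\tfrac23\log_Rk\rceil,\qquad h=\lceil(2R)^{t/2}\rceil=k^{1/3+o(1)}.$$
Let $p\le h^2$ be given in binary. For all $i,j,\ell\in[k]$, all $0\le c_0,c_1<h$, and all dyadic intervals $I$ of $[k]$ containing $\ell$, put
$$\big((i,c_1,I),\ (\ell,\,(A_{i\ell}-hc_1)\bmod p)\big)\in\mathcal X,\qquad\big((j,c_0),\ (\ell,\,(c_0-A_{\ell j})\bmod p)\big)\in\mathcal Y,$$
listing each distinct entry once. Both lists have length $k^{7/3+o(1)}$, and each entry is computed by a binary circuit of size $k^{o(1)}$.

If $C_{ij}\bmod p=hc_1+c_0$, the query $((i,c_1,I),(j,c_0))$ counts the matches of $(i,j)$ with $\ell\in I$. By Lemma 4, a batch of $k^{7/3+o(1)}$ such counts takes size $k^{7/3+o(1)}$.

**Step 3 – Choosing the modulus.** Let $U$ be the set of undecided pairs, recorded by flag bits. Start from $p=1$, and repeat the following $t$ times. Try every prime $p'\in[R,2R]$, and replace $p$ by the product $pp'$ that gives the fewest matches over $U$. The number of zeros of $\Delta$ is fixed, so this also minimizes the number of false matches.

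A false match survives only if $p'$ divides the non-zero integer $\Delta_{ij\ell}/p$, which has $O(b)$ prime factors. There are $\Omega(R/\log R)$ primes to choose from. By averaging, each step multiplies the number of false matches by at most $\delta=O(b\log R/R)$. At the end $p\le h^2$, and there are at most $\xi|U|$ false matches over $U$, where
$$\xi=\lceil k\delta^t\rceil\le k^{1/3+o(1)}.$$

**Step 4 – Checking the matches.** For each pair, locate its first $2\xi+1$ matches, or all of them if there are fewer. Use parallel binary searches over the dyadic intervals, which take $O(\log k)$ batches of $k^2(2\xi+1)$ counts. Fetch the digits of $A_{i\ell}$ and $A_{\ell j}$ for these matches by sums by key, and test whether $\Delta_{ij\ell}=0$.

A pair is decided if a zero is found or if all its matches were inspected. This happens for every pair with at most $2\xi$ false matches, and hence for at least half of $U$. After $O(\log k)$ repetitions of Steps 3 and 4, every pair is decided. In all there are $k^{o(1)}$ stages, each of size $k^{7/3+o(1)}$. ∎

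## D Quoted Results

**(D1)** [Ben64]. For $K=2^s\ge2$, every permutation of $K$ indices is a product of $2s-1$ permutations. The $j$-th of these only exchanges pairs of indices that differ exactly in one binary digit, and that digit depends only on $j$.

**(D2)** [SS71]. Two $s$-bit integers can be multiplied by a binary circuit of size $O(s\log s\log\log s)$.

**(D3)** [BHLM19, Sau72]. A single-output ReLU architecture with $W$ parameters and depth $L$ has VC-dimension $O(WL\log W)$. A class of VC-dimension $V$ realizes at most $(N+1)^V$ patterns on $N$ points.

**(D4)** [Spi71]. A Boolean formula of size $s$ has an equivalent fan-in two formula of depth $O(\log s)$, and hence of size $s^{O(1)}$.

**(D5)** [Bat68]. There are sorting networks on $N$ inputs with $O(N\log^2N)$ comparators.

**(D6)** [Beh46]. There are positive integers $s_1,\dots,s_N\le N2^{O(\sqrt{\log N})}$ such that $s_e+s_f=2s_g$ only when $e=f=g$.
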